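\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Best Kernel in Hindsight Determines\\ Minimax Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic regret in online convex optimization when the comparator sequence is measured in an arbitrary normed function space. Kernel methods provide a regret bound $\cB(K,U)$ for each kernel $K$ and comparator sequence $U$. The kernel must be fixed in advance, however, and under curved losses no fixed choice makes this bound optimal even for comparators of bounded path-length. We show that kernels nevertheless determine the minimax regret. For \emph{every} norm, in \emph{every} dimension, and for convex, strongly convex and exp-concave losses, the minimax regret over a norm ball equals $\max_U\inf_K\cB(K,U)$ up to a factor $\cO(\ln^{3/2}T)$, where $U$ ranges over the Hilbert-valued sequences in the ball. Up to a constant, this quantity is the value of a log-determinant convex program. The solution of the program defines a kernel, and a second-order method with this kernel attains the upper bound once its mean function is learned online. As a consequence, every notion of variation defined by a time-invariant filter has a minimax rate given by a water-filling formula in its frequency response.
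\end{abstract}

\section{Introduction}

In \emph{Online Convex Optimization} (OCO), a learner picks points $w_1,\dots,w_T$ in a closed convex set $\cW\subseteq\R^d$ and sees a convex loss $\ell_t$ after each choice. Its \emph{dynamic regret} against a sequence $U=(u_1,\dots,u_T)$ in $\cW$ is
\[
R_T(U)=\textstyle\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big).
\]
This can be small only for comparators with some regularity. The usual measure of regularity is the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. Trends, seasonal patterns and oscillations call for other measures, and so far these have largely been analyzed one at a time.

Jacobsen, Rudi, Orabona and Cesa-Bianchi~\cite{source} proposed a general approach: regard $U$ as a function of time, place it in a reproducing kernel Hilbert space (RKHS), and run a static algorithm there. For a kernel matrix $K\in\R^{T\times T}$, the resulting guarantees have the form
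\begin{equation}\label{eq:kb}
\cB_\lambda(K,U)=\tfrac12\tr(UK^{-1}U^\top)+\tfrac\lambda2\ln\det(I+K/\lambda),
\end{equation}
where $\lambda$ reflects the curvature of the losses. They design a kernel by hand that is nearly optimal for path-length under linear losses, and leave open the design of a kernel giving the rate $T^{1/3}P_T^{2/3}$ for the squared loss. Behind this lies a broader question. Given any function space, Hilbertian or not, what is the minimax dynamic regret, and which kernel should one use?

\paragraph{Contributions.}
We answer both parts of this question, up to logarithmic factors, for all normed spaces. The best fixed kernel guarantees $\inf_K\max_U\cB_\lambda(K,U)$ over a norm ball, and this can be polynomially suboptimal. Theorem~\ref{thm:main} shows that the minimax regret is obtained by exchanging the two operations:
\[
\text{minimax dynamic regret}\;\approx\;\max_U\inf_K\cB_\lambda(K,U)\;\approx\;\max_U\sum_j\lambda\ln\Big(1+\frac{\sigma_j(U)}{\lambda}\Big).
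\]
Here $\sigma_j(U)$ are the singular values of $U$, and the maximum is over the Hilbert-valued sequences in the ball. The loss class and the dimension enter only through $\lambda$, which is $\infty$ for convex, $1/\alpha$ for $\alpha$-strongly convex, and $d/\alpha$ for $\alpha$-exp-concave losses. The gap between the upper and lower bounds is $\cO(\ln T)$ in the first two cases and $\cO(\ln^{3/2}T)$ in the third, uniformly in the norm and in $d$. In the first two cases it is a constant for $L^p$-type norms with $1<p<\infty$.

The upper bound has two parts. First, we let algorithms for \emph{linear} losses learn the mean function of a second-order kernel method. This replaces the RKHS norm in \eqref{eq:kb} by the Gaussian width of the comparator class after whitening by the kernel (Theorem~\ref{thm:reduction}). Second, we show that a convex program always produces a kernel for which this width is small (Theorem~\ref{thm:design}). The algorithm plays inside $\cW$ and uses one gradient per round.

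This also settles the question of~\cite{source} about the squared loss. No kernel makes their bound better than $\sqrt T$. With a learned mean, however, the linear spline kernel that they already consider gives the optimal rate up to a logarithm (Example~\ref{ex:spline}).

\paragraph{Related Works.}
Path-length bounds for convex losses go back to~\cite{zinkevich}, and the optimal rate is due to~\cite{ader}. Reductions to static regret for linear losses were developed in~\cite{sparse,equiv} before the kernel view of~\cite{source}. For curved losses, the rate $T^{1/3}P_T^{2/3}$ is due to Baby and Wang~\cite{bw19,bw21,bw22}. Its dependence on the dimension under exp-concavity was reduced to $d$ in~\cite{mix}, to $d^{2/3}$ in~\cite{unbiased}, and to the optimal $d^{1/3}$ in~\cite{li}. Higher-order differences are treated in~\cite{bw23,interval}. These analyses rely on the piecewise polynomial structure of the comparators. On those classes we claim no improvement in logarithmic factors or running time.

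General theories exist for scalar prediction. Online regression is governed by offset Rademacher complexity and entropy~\cite{rs14,gg15}, and Mourtada~\cite{mourtada} characterizes the regret of Gaussian sequential coding over any set by covering numbers and local widths. To our knowledge, no earlier result determines the dynamic regret for curved losses over general function spaces together with its dependence on the dimension. The failure of fixed kernels is the online form of the failure of linear estimators~\cite{dlm,dj,bw19}.

Our kernel design is a regularized form of the $\ell$-position of convex geometry, due to Lewis~\cite{lewis} and to Figiel and Tomczak-Jaegermann~\cite{ftj}, and it uses Pisier's inequality~\cite{pisier}. The algorithm borrows the Online Newton Step and its kernel version~\cite{hak,kons}, random playout and Gaussian smoothing~\cite{cover,relax,smoothing}, Kashin's representation of vectors~\cite{lv}, and the reduction for constraints of~\cite{co18}.

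\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_t$ for the standard basis of $\R^T$, and $\gamma$ for a standard Gaussian vector of the appropriate dimension. A sequence $U$ is identified with the matrix whose columns are the $u_t$, and $|U|=(U^\top U)^{1/2}$. For $A\succeq0$ let
\[
L_\lambda(A)=\lambda\ln\det(I+A/\lambda),\qquad L_\infty(A)=\tr A,
\]
with $A/\infty=0$. The letters $c,C$ denote positive universal constants.

\paragraph{Losses.}
All losses are convex, with subgradients of norm at most $1$ on $\cW$. We consider three classes, each with a parameter $\lambda$ and a logarithmic factor $\iota$.
\begin{center}
\begin{tabular}{lccc}
 & convex ($\alpha=0$) & $\alpha$-strongly convex & $\alpha$-exp-concave\\ \hline
$\lambda$ & $\infty$ & $1/\alpha$ & $d/\alpha$\\
$\iota$ & $1$ & $1$ & $\sqrt{12\ln(3T)}$
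\end{tabular}
\end{center}
In the exp-concave case we assume $\alpha\diam(\cW)\le1/2$, which on a bounded domain can be arranged by decreasing $\alpha$. The minimax regret over a class $\mathcal U\subseteq\cW^T$ is
$\MM(\mathcal U)=\inf\sup_{\ell_1,\dots,\ell_T}\sup_{U\in\mathcal U}\E R_T(U)$,
where the infimum is over randomized algorithms.

\paragraph{Function Spaces.}
A function space on $T$ time points is a norm $N$ on $\R^T$, whose dual norm we denote by $N_*$. We extend $N$ to sequences with values in any Euclidean space by
\[
\|U\|_N=\big(\E\,N(U^\top\gamma)^2\big)^{1/2}.
\]
This is the standard Gaussian extension, and it reproduces the usual vector-valued norms. If $N(v)^2=v^\top K^{-1}v$, then $\|U\|_N^2=\tr(UK^{-1}U^\top)$ is the squared RKHS norm of~\cite{source}. If $N(v)=\sum_e|\ip{\delta_e,v}|$, then $\|U\|_N$ is within a factor $\sqrt{\pi/2}$ of $\sum_e\|U\delta_e\|$. In particular, total variation extends to path-length. By Jensen's inequality,
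\begin{equation}\label{eq:mono}
U^\top U\preceq V^\top V\quad\Longrightarrow\quad\|U\|_N\le\|V\|_N ,
\end{equation}
so $U$ and $|U|$ have the same norm.

\paragraph{Tools from Convex Geometry.}
The \emph{$K$-convexity constant} $\kappa=\kappa(N)\ge1$ is the least number such that
\begin{equation}\label{eq:kconv}
\big\|\E[\gamma f(\gamma)^\top]\big\|_N\le\kappa\,\big(\E\,N(f(\gamma))^2\big)^{1/2}
\qquad\text{for all square-integrable }f:\R^T\to\R^T .
\end{equation}
It equals $1$ for Hilbert norms, and is bounded by a function of $p$ for subspaces of $L^p$, $1<p<\infty$.

\begin{fact}[Pisier~{\cite[Chapter 2]{pisier}}]\label{fact:pisier}
Every norm $N$ on $\R^T$ has $\kappa(N)\le C\ln(3T)$.
\end{fact}

\begin{fact}[Euclidean sections of $\ell_1^n$~\cite{flm}; see {\cite[Chapter 4]{pisier}}]
There is a universal integer $C_0\ge16$ with the following property. If $n=C_0d$ and $Z\in\R^{n\times d}$ has independent standard Gaussian entries, then with probability at least $1/2$,
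\begin{equation}\label{eq:frame}
\tfrac12\|w\|\le\tfrac1n\|Zw\|_1\le\tfrac1{\sqrt n}\|Zw\|\le2\|w\|\qquad\text{for all }w\in\R^d .
\end{equation}
\end{fact}

\section{The Best Kernel in Hindsight}\label{sec:main}

Up to constants, \eqref{eq:kb} is the guarantee of the kernel methods in~\cite{source}, before the log-determinant is relaxed to an effective dimension. (For exp-concave losses their determinant also involves the gradient directions. Averaging over rotations bounds it by the one in \eqref{eq:kb}.) If the kernel could be chosen after seeing the comparator, the bound would depend only on the singular values of $U$.

\begin{proposition}\label{prop:spectral}
For every $U$ and $\lambda\in(0,\infty]$,
$\ \frac12L_\lambda(|U|)\le\inf_{K\succ0}\cB_\lambda(K,U)\le\frac32L_\lambda(|U|)$.
\end{proposition}

The largest value of $L_\lambda(|U|)$ over sequences of norm at most $R$, with values in any Euclidean space, is
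\begin{equation}\label{eq:psi}
\Psi_\lambda(R)=\max\big\{L_\lambda(A):\ A\in\R^{T\times T},\ A\succeq0,\ \|A\|_N\le R\big\}.
\end{equation}
This program maximizes a concave function over a compact convex set. Hence $\Psi_\lambda$ is concave, and $\Psi_\lambda(xR)\le x\Psi_\lambda(R)$ for $x\ge1$. Our main result identifies it with the minimax regret.

\begin{theorem}[Minimax Dynamic Regret in Every Function Space]\label{thm:main}
Fix $d,T\ge1$, a norm $N$ on $\R^T$, a radius $R>0$, and one of the three loss classes. Let $\mathcal U=\{U\in\cW^T:\|U\|_N\le R\}$.
\begin{enumerate}
\item[(i)] On every closed convex domain $\cW$, Algorithm~\ref{alg:main} with a suitable kernel guarantees, for all $U\in\mathcal U$,
\[
\E R_T(U)\le C\,\Psi_\lambda(\iota\kappa R)\le C\iota\kappa\,\Psi_\lambda(R).
\]
\item[(ii)] If $\cW$ is the unit ball, $\alpha\le1/4$, and $N(v)\ge R\|v\|_\infty$ for all $v$, then
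\[
\MM(\mathcal U)\ge\tfrac1{156}\,\Psi_\lambda(R).
\]
\end{enumerate}
\end{theorem}

By Fact~\ref{fact:pisier}, $\iota\kappa\le C\ln^{3/2}(3T)$. The condition on $N$ in (ii) says that the norm ball lies inside $\cW^T$. When it fails, one adds the domain constraint to the norm, as in Section~\ref{sec:variation}. Proposition~\ref{prop:spectral} and part (ii) are proved in Appendix~\ref{app:main}. Part (i) is the subject of the next two sections.

Two remarks delimit the theorem. First, some logarithmic gap is unavoidable. Let $T=m^2$, let $(\psi_j)$ be an orthonormal basis containing the normalized indicators of $m$ disjoint blocks of length $m$, and let $N(v)=\sum_j|\ip{\psi_j,v}|$. Then $\tr A\le\sum_j\|A\psi_j\|\le\sqrt{\pi/2}\,\|A\|_N$, so $\Psi_\infty(1)=\cO(1)$. Linear losses with random signs $\varepsilon$ force regret $\E\max_j|\ip{\psi_j,\varepsilon}|=\Omega(\sqrt{\ln T})$.

Second, convexity and rotation invariance of the comparator class are not enough. On the unit ball of the nuclear norm, $L_\infty(|U|)\le1$. That ball contains all the scalar sequences $\varepsilon/\sqrt T$, so its minimax regret under convex losses is at least $\sqrt T$.

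\section{Learning the Mean of a Kernel Method}\label{sec:reduction}

A second-order kernel method shrinks its predictions toward a mean function, usually zero, and pays for the RKHS distance from that mean to the comparator. Its predictions are affine in the mean, so learning the mean can be treated as a problem with linear losses. The key observation is that the gradients of this problem are whitened by the kernel: their outer products sum to at most $(I+K/\lambda)^{-1}$. We start with a learner for such gradients. Proofs for this section are in Appendix~\ref{app:reduction}.

\begin{lemma}[Linear Losses with a Matrix Budget]\label{lem:linear}
Let $Q\succ0$, $\tau>0$ and $\iota=\sqrt{12\ln(3T)}$. There is an online algorithm playing $m_t\in\R^T$ such that, whenever $\sum_{t=1}^T h_th_t^\top\preceq Q$,
\[
\sum_{t=1}^T\ip{h_t,m_t-v}\le\frac{N(v)^2}{2\tau}+\tau\iota^2\|Q^{1/2}\|_{N_*}^2\qquad\text{for all }v\in\R^T .
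\]
One may take $\iota=1$ if $h_t=s_t\bar h_t$, where $|s_t|\le1$ and the vectors $\bar h_t$ are known in advance and satisfy $\sum_t\bar h_t\bar h_t^\top\preceq Q$.
\end{lemma}

Next consider an auxiliary game on $k$ coordinates, with a parameter $\eta\ge0$. On round $t$ the learner predicts $y_t\in\R^k$. It then receives $c_t\in[-1,1]^k$, $s_t\in[-1,1]$ and $b_t\in\R$ satisfying
\begin{equation}\label{eq:promise}
s_t\big(b_t-\tfrac1k\ip{c_t,y_t}\big)\le0 .
\end{equation}
For $V\in\R^{k\times T}$ let $a_t(V)=b_t-\frac1k\ip{c_t,Ve_t}$ and $q_t(V)=-s_ta_t(V)+\frac\eta2a_t(V)^2$. Given a kernel $K\succeq0$ and a mean $M\in\R^{k\times T}$, kernel ridge regression on these losses has value
\[
J_t(M)=\min_{Y\in\R^{k\times T}}\Big\{\tfrac12\|Y\|^2+\sum_{t'\le t}q_{t'}\big(M+\sqrt k\,YK^{1/2}\big)\Big\}.
\]
Let $X_t(M)$ be the fitted sequence $M+\sqrt k\,YK^{1/2}$ at the minimizer in $J_{t-1}(M)$. It is affine in $M$, so $G_t=-\nabla_M\,a_t(X_t(M))$ does not depend on $M$. Finally, put
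\[
F_t=\tfrac1{\sqrt k}c_te_t^\top K^{1/2},\qquad
\Sigma_t=I+\eta\sum_{t'\le t}F_{t'}\otimes F_{t'},\qquad
p_t=\ip{F_t,\Sigma_{t-1}^{-1}F_t},\qquad D_t=1+\eta p_t .
\]

\begin{algo}[Kernel Filter with a Learned Mean]\label{alg:filter}
Let $\Lambda=k/\eta$ and $Q=(I+K/\Lambda)^{-1}$. Start $k$ copies of the learner of Lemma~\ref{lem:linear}. On round $t$:
\begin{enumerate}
\item Stack their outputs as the rows of $M_t$, and predict $y_t=X_t(M_t)e_t$.
\item Receive $(c_t,s_t,b_t)$, and send the $i$th row $h_t^i$ of $ks_tG_t/D_t$ to the $i$th copy.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:filter}
For every $V\in\R^{k\times T}$ with rows $v^1,\dots,v^k$, Algorithm~\ref{alg:filter} guarantees
\[
\sum_{t=1}^T\Big(s_ta_t(V)-\frac\eta2a_t(V)^2\Big)\le\frac12L_\Lambda(K)+\frac1{2\tau k}\sum_{i=1}^kN(v^i)^2+\tau\iota^2\|Q^{1/2}\|_{N_*}^2 ,
\]
with $\iota=1$ if $c_1,\dots,c_T$ are known in advance and $\iota=\sqrt{12\ln(3T)}$ otherwise.
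\end{lemma}

Lemma~\ref{lem:filter} needs every coordinate to receive an equally small share of each gradient. This is what produces $\lambda=d/\alpha$ for exp-concave losses. We arrange it by embedding $\R^d$ into $\ell_1^n$.

\begin{algo}[Kernelized OCO with a Learned Mean]\label{alg:main}
The inputs are $K\succeq0$ and $\tau>0$. Draw a Gaussian matrix $Z$ conditioned on \eqref{eq:frame}. For exp-concave losses, start one filter with $k=n$ and $\eta=\alpha$. Otherwise start $n$ filters with $k=1$ and $\eta=\alpha/C_0$. All filters use the kernel $C_0K$. On round $t$:
\begin{enumerate}
\item Collect the predictions $y_t\in\R^n$ and play $w_t\in\arg\min_{w\in\cW}\|y_t-Zw\|_1$. Choose $\nu_t\in\partial\|\cdot\|_1(y_t-Zw_t)$ such that $\ip{\nu_t,Z(w_t-w)}\ge0$ for all $w\in\cW$.
\item Observe $g_t\in\partial\ell_t(w_t)$. Write $g_t=\frac2nZ^\top\zeta_t$ with $\zeta_t\in[-1,1]^n$, and set $\chi_t=(\zeta_t+\nu_t)/2$.
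\item For exp-concave losses, send $(c_t,s_t,b_t)=(\chi_t,\,1,\,\frac1n\ip{\chi_t,Zw_t})$ to the filter. Otherwise send $(1,\,\chi_{t,i},\,(Zw_t)_i)$ to filter $i$.
\end{enumerate}
\end{algo}

\begin{theorem}[Curved Losses Reduce to Whitened Linear Losses]\label{thm:reduction}
Let $K\succeq0$ and $\omega=\|(I+K/\lambda)^{-1/2}\|_{N_*}$. For each of the three loss classes, Algorithm~\ref{alg:main} with $\tau=R/(\iota\omega)$ guarantees, for all $U\in\cW^T$ with $\|U\|_N\le R$,
\[
\E R_T(U)\le2C_0\,L_\lambda(K)+8\iota R\,\omega .
\]
\end{theorem}

The first term is the familiar price of the kernel. In the second, $\omega$ is the root-mean-square Gaussian width of the unit ball of $N$ after whitening. The RKHS norm of the comparator no longer appears, and this can change the exponent of $T$.

\begin{example}[Path-length]\label{ex:spline}
After rescaling the kernel, the bound of~\cite{source} for the squared loss is at least of order $v^\top K^{-1}v+\tr(K(I+K)^{-1})$ at a comparator $v$. Let $v_1,\dots,v_m$ be the indicators of $m=\lfloor\sqrt T\rfloor$ disjoint intervals of length $m$, and let $x=\max_jv_j^\top(I+K)^{-1}v_j/m$. The first term is at least $mx$ for some $v_j$, and the second is at least $m(1-x)$. So for \emph{every} kernel that bound is $\Omega(\sqrt T)$ at some comparator with $P_T\le2$.

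Now let $\lambda<\infty$ and $N(v)=|v_1|+\sum_{t\ge2}|v_t-v_{t-1}|$, and take the spline kernel $K_{tt'}=\lambda\epsilon^2\min(t,t')$. Appendix~\ref{app:spline} shows that $L_\lambda(K)\le2\lambda\epsilon T$ and $\omega\le C\sqrt{\ln(3T)/\epsilon}$. With the best $\epsilon$, Theorem~\ref{thm:reduction} gives
\[
\E R_T(U)\le C\big(\iota^2\lambda T\ln(3T)\big)^{1/3}R^{2/3}\qquad\text{whenever }\|u_1\|+P_T\le R .
\]
This is dimension-free for strongly convex losses and scales as $d^{1/3}$ for exp-concave ones.
\end{example}

\section{Designing the Kernel}\label{sec:design}

It remains to balance the two terms of Theorem~\ref{thm:reduction} for an arbitrary norm. The optimality conditions of \eqref{eq:psi} do this for us.

\begin{theorem}\label{thm:design}
Let $r>0$, let $A$ attain $\Psi_\lambda(r)$, and set $K=2A+A^2/\lambda$. Then
\[
L_\lambda(K)=2\Psi_\lambda(r)\qquad\text{and}\qquad
\big\|(I+K/\lambda)^{-1/2}\big\|_{N_*}\le\frac\kappa r\tr\big(A(I+A/\lambda)^{-1}\big)\le\frac\kappa r\,\Psi_\lambda(r).
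\]
\end{theorem}

The proof is in Appendix~\ref{app:design}. For finite $\lambda$, the trace in the middle is $\lambda$ times the effective dimension of $A$. Taking $r=\iota\kappa R$ and applying Theorem~\ref{thm:reduction} gives $\E R_T(U)\le(4C_0+8)\Psi_\lambda(\iota\kappa R)$, which is Theorem~\ref{thm:main}(i).

For curved losses, neither the radius nor the norm has to be known in advance. Here we allow the learner to observe the whole loss function.

\begin{corollary}\label{cor:adaptive}
Let $N_1,N_2,\dots$ be norms, with constants $\kappa_j$ and functions $\Psi_\lambda^j$. For strongly convex or exp-concave losses, a single algorithm guarantees, for all $U\in\cW^T$ and all $j$,
\[
\E R_T(U)\le C\,\Psi^j_\lambda\big(\iota\kappa_j\|U\|_{N_j}\big)+C\ln(2j)/\alpha .
\]
\end{corollary}

\section{General Notions of Variation}\label{sec:variation}

In this section $\cW$ is the unit ball and $\alpha\le1/4$. Given any finite family of vectors $\delta_e\in\R^T$, consider
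\[
\mathcal V=\Big\{U:\ \max_t\|u_t\|\le1,\ \ \sum_e\|U\delta_e\|\le P\Big\}.
\]
This covers differences of any order, seasonal differences, deviations from a linear recurrence, total variation along any graph on the rounds, and $\ell_1$ bounds on Fourier or wavelet coefficients. For these classes the Gaussian expectation in \eqref{eq:psi} can be removed. Proofs are in Appendix~\ref{app:variation}.

\begin{corollary}\label{cor:variation}
Let $W=\max\{L_\lambda(A):A\succeq0,\ \max_t\|Ae_t\|\le1,\ \sum_e\|A\delta_e\|\le P\}$. For each of the three loss classes and every $d$,
\[
c\,W/\sqrt{\ln(3T)}\le\MM(\mathcal V)\le C\,W\ln^2(3T).
\]
\end{corollary}

Since the program is convex, it has a solution that shares the symmetries of the class. A shift-invariant class is therefore served by a translation-invariant kernel.

\begin{corollary}[Water-filling]\label{cor:water}
Let the $\delta_e$ be the $T$ cyclic shifts of a filter $\delta\in\R^T$, and let $\hat\delta_j=\sum_t\delta(t)e^{-2\pi ijt/T}$. Then
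\[
W=\max\Big\{\sum_j\lambda\ln\Big(1+\frac{a_j}\lambda\Big):\ a_j\ge0,\ \ \sum_ja_j^2\le T,\ \ \sum_j|\hat\delta_j|^2a_j^2\le\frac{P^2}T\Big\}.
\]
The bounds of Corollary~\ref{cor:variation} also hold for the subclass of $\mathcal V$ on which $\max_e\|U\delta_e\|\le P/T$.
\end{corollary}

Thus, for every filter, allowing the budget to be spent on a few abrupt changes costs only logarithmic factors more than spreading it evenly over time.

\begin{example}[Differences of Any Real Order]\label{ex:order}
Let $|\hat\delta_j|=|2\sin(\pi j/T)|^s$ for a fixed real $s>1/2$, and let $P\le T$. Up to logarithmic factors,
\[
\MM(\mathcal V)\asymp\min\{\lambda,\sqrt T\}+\min\Big\{(\lambda T)^{\frac{2s-1}{2s+1}}P^{\frac2{2s+1}},\ T^{1-\frac1{2s}}P^{\frac1{2s}}\Big\}.
\]
For $s=1$ the cyclic variation lies between $P_T$ and $2P_T$, and $\lambda=d/\alpha$ recovers the minimax rate of~\cite{li}.
\end{example}

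\section{Discussion}

We showed that one log-determinant program gives, up to logarithmic factors, the minimax dynamic regret for every normed function space, and that its solution provides a kernel attaining that rate.

Several questions remain. A gap of $\sqrt{\ln T}$ between $\Psi_\lambda$ and the minimax regret can occur, but we do not know the largest possible gap, nor whether the extra factor $\iota$ for exp-concave losses is needed. The horizon is assumed known. Each round uses linear algebra in dimension $\cO(dT)$, an $\ell_1$ projection, a linear program, and averages of $N_*^2$ or of its subgradients. We have not analyzed the cost of approximating these steps, and it would be useful to have fast implementations for low-order filters.

\appendix

\section{Proofs for Section~\ref{sec:main} (The Best Kernel in Hindsight)}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:spectral}}

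For every $A\succeq0$, the matrix $K=2A+A^2/\lambda$ satisfies $I+K/\lambda=(I+A/\lambda)^2$. Together with $x/(1+x)\le\ln(1+x)$, this gives
\begin{equation}\label{eq:square}
L_\lambda(2A+A^2/\lambda)=2L_\lambda(A),\qquad\tr\big(A(I+A/\lambda)^{-1}\big)\le L_\lambda(A).
\end{equation}
Let $A=|U|$. For the upper bound take $K=2A+A^2/\lambda+\epsilon I$. Then $\tr(UK^{-1}U^\top)=\tr(A^2K^{-1})\le\tr(A(I+A/\lambda)^{-1})$. Let $\epsilon\to0$ and use \eqref{eq:square}.

For the lower bound, let $K$ have eigenpairs $(k_j,\psi_j)$ and put $x_j=\|U\psi_j\|\ge\psi_j^\top A\psi_j$. Considering the cases $k_j\ge x_j$ and $k_j<x_j$ shows that $x_j^2/k_j+L_\lambda(k_j)\ge L_\lambda(x_j)$. Hence
\[
2\cB_\lambda(K,U)\ge\sum_jL_\lambda(\psi_j^\top A\psi_j)\ge L_\lambda(A),
\]
by Hadamard's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Rescale $N$ so that $R=1$, and write $\MM=\MM(\mathcal U)$. Since $N\ge\|\cdot\|_\infty$, every column of a matrix $U$ has length at most $\|U\|_N$. Let $p=d$ for exp-concave losses and $p=1$ otherwise. Put $\beta=2\alpha\le1/2$ and $\mu=p/\beta=\lambda/2$. All comparators below take values in the first $p$ coordinates.

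Let $x_1,\dots,x_T$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. For signs $s_t$ to be specified, let
\[
\ell_t(w)=-\tfrac12s_t\ip{x_t,w}+\tfrac\beta4\ip{x_t,w}^2 .
\]
On the unit ball the gradient is a multiple of $x_t$ of norm at most $3/4$, and the Hessian is $\alpha x_tx_t^\top$. So $\ell_t$ is convex and $\alpha$-exp-concave. In the strongly convex case add $\frac\beta4\sum_{i\ge2}w_i^2$. The result is $\alpha$-strongly convex and $1$-Lipschitz. The added term only increases the regret, so we ignore it. It suffices to bound from below the expected regret of a deterministic learner.

Let $A_0$ attain $\Psi_\mu(1)$, with eigenpairs $(\sigma_j,\psi_j)$. If $\Gamma\in\R^{p\times T}$ is a standard Gaussian matrix, then given $\gamma$ the vector $\Gamma^\top\gamma$ has law $\mathcal N(0,\|\gamma\|^2I)$. Therefore
\begin{equation}\label{eq:copies}
\E\|\Gamma A\|_N^2=p\,\|A\|_N^2\qquad\text{for all }A\in\R^{T\times T}.
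\end{equation}

\textbf{Step 1. Small eigenvalues.}
Let $A=\sum_j\min(\sigma_j,\mu)\psi_j\psi_j^\top$. By \eqref{eq:mono}, $\|A\|_N\le1$, and so $A_{tt}\le1$. Take $s_t=1$, so that $\E\ell_t(w_t)\ge0$. Let $X$ have columns $x_t$, and let $U=\epsilon XA$ with $\epsilon=1/6$.

The matrix $X$ has the law of $\sqrt{\pi/(2p)}\,\E[\Gamma\mid\operatorname{sign}\Gamma]$. Jensen's inequality and \eqref{eq:copies} give $\E\|U\|_N^2\le\pi\epsilon^2/2$. Hence the event $\mathcal E=\{\|U\|_N>1\}$ has probability at most $\pi\epsilon^2/2$. We use the comparator $0$ on $\mathcal E$ and $U$ otherwise.

Let $S=\sum_t\ip{x_t,XAe_t}$. The variables $\ip{x_t,x_{t'}}$ with $t<t'$ are centered and uncorrelated, with variance $1/p$. Thus $\E S=\tr A$ and $\E S^2\le(\tr A)^2+2\|A\|^2\le3(\tr A)^2$. Also,
\[
\beta\,\E\sum_t\ip{x_t,XAe_t}^2\le\beta\sum_tA_{tt}^2+\frac\beta p\|A\|^2\le(\beta+1)\tr A\le\frac32\tr A .
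\]
By Cauchy--Schwarz, $\E[S1_{\mathcal E}]\le\epsilon\sqrt{3\pi/2}\,\tr A$. It follows that
\begin{equation}\label{eq:small}
\MM\ge\frac\epsilon2\Big(1-\epsilon\sqrt{3\pi/2}-\frac{3\epsilon}4\Big)\tr A\ge\frac1{24}\sum_j\min(\sigma_j,\mu).
\end{equation}

\textbf{Step 2. Large eigenvalues.}
Let $\mathcal J=\{j:\sigma_j>\mu\}$ and suppose it is nonempty, so that $\beta>0$. We use the classical comparison of regret with mutual information. Draw independent $\theta_j\sim\mathcal N(0,\frac{\sigma_j^2}{2p}I_p)$ for $j\in\mathcal J$, and set $U=\sum_{j\in\mathcal J}\theta_j\psi_j^\top$. By \eqref{eq:mono} and \eqref{eq:copies}, $\E\|U\|_N^2\le1/2$. Condition on $\|U\|_N\le1$. This at most doubles the density of $\theta$, so its differential entropy satisfies
\[
h(\theta)\ge\frac p2\sum_{j\in\mathcal J}\ln\frac{\pi\sigma_j^2}p-\ln2 .
\]
Given $U$ and the $x_t$, draw the signs $s_t$ independently with means $\beta\ip{x_t,u_t}$. Then
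$\E R_T(U)=\frac\beta4\sum_t\E\ip{x_t,w_t-u_t}^2$.

Let $\mathcal I$ be the mutual information between $\theta$ and the data $(x_t,s_t)_{t\le T}$. The relative entropy between random signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. We apply the chain rule and predict $s_t$ by a sign with mean $\beta\ip{x_t,w_t}\in[-\frac12,\frac12]$. This gives
\[
\mathcal I\le\frac43\beta^2\sum_t\E\ip{x_t,w_t-u_t}^2=\frac{16}3\beta\,\E R_T(U).
\]
On the other hand, given $\theta$, the estimator $\hat\theta_j=\mu\sum_t\psi_j(t)s_tx_t$ is unbiased, and each of its coordinates has variance at most $\mu^2/p$. So $h(\theta\mid\text{data})\le\frac{p|\mathcal J|}2\ln(2\pi e\mu^2/p)$, and
\[
\mathcal I\ge p\sum_{j\in\mathcal J}\Big(\ln\frac{\sigma_j}\mu-\frac12\ln(2e)\Big)-\ln2\ge p\sum_{j\in\mathcal J}\Big(\ln\Big(1+\frac{\sigma_j}\mu\Big)-3\Big).
\]
Dividing by $\beta$, we obtain $\sum_{j\in\mathcal J}L_\mu(\sigma_j)\le3\mu|\mathcal J|+\frac{16}3\MM$.

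\textbf{Step 3. Conclusion.}
For $j\notin\mathcal J$ use $L_\mu(\sigma_j)\le\sigma_j$. Step 2 and \eqref{eq:small} give
\[
\Psi_\mu(1)\le3\sum_j\min(\sigma_j,\mu)+\tfrac{16}3\MM\le78\,\MM .
\]
Finally $\Psi_\lambda(1)\le2\Psi_\mu(1)$, because $L_{2\mu}\le2L_\mu$.\qed

\section{Proofs for Section~\ref{sec:reduction} (Learning the Mean of a Kernel Method)}\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $\omega=\|Q^{1/2}\|_{N_*}$ and $\theta_t=-\sum_{t'\le t}h_{t'}$. Let $\phi(\theta)=\frac\tau2N_*(\theta)^2$, which is the conjugate of $N(v)^2/(2\tau)$. By the Fenchel--Young inequality it suffices to show
\begin{equation}\label{eq:goal}
\sum_t\ip{h_t,m_t}+\phi(\theta_T)\le\tau\iota^2\omega^2 .
\end{equation}

\textbf{Known directions.}
Let $\Phi_t(\theta)=\E\phi(\theta+\sum_{t'>t}\varepsilon_{t'}\bar h_{t'})$, with independent uniform signs $\varepsilon_{t'}$. Choose $m_t$ such that
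\[
\ip{\bar h_t,m_t}=\tfrac12\big(\Phi_t(\theta_{t-1}+\bar h_t)-\Phi_t(\theta_{t-1}-\bar h_t)\big).
\]
The function $s\mapsto s\ip{\bar h_t,m_t}+\Phi_t(\theta_{t-1}-s\bar h_t)$ is convex and equals $\Phi_{t-1}(\theta_{t-1})$ at $s=\pm1$. Telescoping bounds the left side of \eqref{eq:goal} by $\Phi_0(0)$. A uniform sign has the law of $\sqrt{\pi/2}\,\E[\gamma\mid\operatorname{sign}\gamma]$, so Jensen's inequality and \eqref{eq:mono} give $\Phi_0(0)\le\frac\pi4\tau\omega^2$.

\textbf{General case.}
Let $\xi_t\sim\mathcal N(0,Q-\sum_{t'\le t}h_{t'}h_{t'}^\top)$ and $\Phi_t(\theta)=\E\phi(\theta+\iota\xi_t)$. Play any $m_t\in\partial\Phi_{t-1}(\theta_{t-1})$. Fix $t$, and consider the nonnegative convex function $f(x)=\Phi_t(\theta_{t-1}+xh_t)$. With a scalar Gaussian $\gamma$,
\[
\Phi_{t-1}(\theta_{t-1}+xh_t)=\E f(x+\iota\gamma).
\]
The right side is differentiable in $x$, and differentiating the Gaussian density gives $\ip{h_t,m_t}=\E[\gamma f(\iota\gamma)]/\iota$.

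Every affine function $l$ satisfies $\E[(1-\gamma/\iota)\,l(\iota\gamma)]=l(-1)$. Take $l$ to be a supporting line of $f$ at $-1$, and let $\rho=f-l\ge0$. Then
\begin{align}
\ip{h_t,m_t}+\Phi_t(\theta_t)-\Phi_{t-1}(\theta_{t-1})
&=f(-1)-\E[(1-\gamma/\iota)f(\iota\gamma)]\notag\\
&=\E[(\gamma/\iota-1)\rho(\iota\gamma)]
\le\tfrac12\E[\gamma\,\rho(\iota\gamma)1_{\gamma>\iota}],\label{eq:step}
\end{align}
where we used $\iota\ge2$.

A crude bound on $\rho$ is enough. By \eqref{eq:mono}, $N_*(h_{t'})\le\omega$ for every $t'$, and $\E N_*(\xi_t)^2\le\omega^2$. Hence $f(x)\le\frac\tau2\omega^2(T-1+|x|+\iota)^2$. The slope of $l$ is at least $-f(-2)$, and $l(-1)\ge0$. So for $\gamma>\iota$,
\[
\rho(\iota\gamma)\le f(\iota\gamma)+(\iota\gamma+1)f(-2)\le6\tau\omega^2T^2\iota^2\gamma^2 .
\]
By Cauchy--Schwarz, $\E[\gamma^31_{\gamma>\iota}]\le\sqrt{15}\,e^{-\iota^2/4}=\sqrt{15}/(3T)^3$. Thus \eqref{eq:step} is at most $\tau\iota^2\omega^2/(2T)$. Summing over $t$ and using $\Phi_0(0)=\tau\iota^2\omega^2/2$ and $\Phi_T\ge\phi$ proves \eqref{eq:goal}.\qed

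\subsection{Proof of Lemma~\ref{lem:filter}}

\textbf{Step 1. Increments of $J_t$.}
Write $\bar a_t(M)=a_t(X_t(M))$. If $Y'$ is the displacement from the minimizer in $J_{t-1}(M)$, the objective there equals $J_{t-1}(M)+\frac12\ip{Y',\Sigma_{t-1}Y'}$. Such a displacement lowers $a_t$ by $x=\ip{F_t,Y'}$, and the least cost of a given $x$ is $x^2/(2p_t)$. With $a=\bar a_t(M)$ we get
\begin{equation}\label{eq:increment}
J_t(M)-J_{t-1}(M)=\min_x\Big\{\frac{x^2}{2p_t}-s_t(a-x)+\frac\eta2(a-x)^2\Big\}=\frac{\eta a^2-2s_ta-p_ts_t^2}{2D_t}.
\end{equation}
The last expression is also correct when $p_t=0$, since then $x=0$.

\textbf{Step 2. The gradients are whitened.}
If $\eta=0$, then $kG_t=c_te_t^\top$, $D_t=1$ and $Q=I$, so the budget of Lemma~\ref{lem:linear} holds. Let $\eta>0$. The function $J_t$ is a quadratic polynomial in $M$. We compute its homogeneous part of degree two once from \eqref{eq:increment} and once from the definition:
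\[
\eta\sum_{t'\le t}\frac{\ip{G_{t'},M}^2}{D_{t'}}=\min_Y\Big\{\|Y\|^2+\frac\eta{k^2}\sum_{t'\le t}\big\langle c_{t'},(M+\sqrt k\,YK^{1/2})e_{t'}\big\rangle^2\Big\}.
\]
Let $M$ have a single nonzero row $m$, in position $i$, and restrict $Y$ to the same row. Since $|c_{t',i}|\le1$, the right side is at most
\[
\min_y\Big\{\|y\|^2+\frac\eta{k^2}\|m+\sqrt k\,K^{1/2}y\|^2\Big\}=\frac\eta{k^2}\,m^\top Qm .
\]
As $D_{t'}\ge1$, the rows $\bar h^i_{t'}$ of $kG_{t'}/D_{t'}$ satisfy $\sum_{t'\le t}\bar h_{t'}^i(\bar h_{t'}^i)^\top\preceq Q$ for every $i$ and $t$. Since $h_t^i=s_t\bar h_t^i$, Lemma~\ref{lem:linear} applies to each copy. The vectors $\bar h_t^i$ depend on the feedback only through $c_1,\dots,c_t$. They are therefore known in advance when the $c_t$ are.

\textbf{Step 3. The log-determinant.}
Let $\eta>0$. From $\det\Sigma_t=D_t\det\Sigma_{t-1}$ and $\eta p_t/D_t\le\ln D_t$ we get $\sum_tp_t/D_t\le\eta^{-1}\ln\det\Sigma_T$. The diagonal block of $\Sigma_T$ belonging to row $i$ is
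\[
I+\frac\eta k\sum_tc_{t,i}^2K^{1/2}e_te_t^\top K^{1/2}\preceq I+K/\Lambda .
\]
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\sum_tp_t/D_t\le L_\Lambda(K)$. For $\eta=0$ the same bound follows from $p_t\le K_{tt}$.

\textbf{Step 4. Conclusion.}
Taking $Y=0$ shows $J_T(V)\le\sum_tq_t(V)$, and $J_0=0$. By \eqref{eq:increment},
\[
-\sum_tq_t(V)\le\sum_t\frac{s_t\bar a_t(V)}{D_t}+\sum_t\frac{p_t}{2D_t}.
\]
Condition \eqref{eq:promise} says that $s_t\bar a_t(M_t)\le0$. Therefore
\[
\frac{s_t\bar a_t(V)}{D_t}\le\frac{s_t\ip{G_t,M_t-V}}{D_t}=\frac1k\sum_i\ip{h_t^i,m_t^i-v^i},
\]
where $m_t^i$ is the $i$th row of $M_t$. Lemma~\ref{lem:linear} and Step 3 finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

We first check that the algorithm is well defined. The point $w_t$ exists because $Z$ is injective and $\cW$ is closed, and $\nu_t$ exists by first-order optimality. By \eqref{eq:frame}, $\ip{g_t,w}\le\frac2n\|Zw\|_1$ for all $w$, so $\zeta_t$ exists by the Hahn--Banach theorem. Whenever $(y_t-Zw_t)_i\ne0$, the coordinate $\nu_{t,i}$ is its sign. Hence $\chi_{t,i}(y_t-Zw_t)_i\ge0$ for all $i$, and \eqref{eq:promise} holds for every filter.

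Let $z_t=Z(w_t-u_t)$ and $r_t=\ip{g_t,w_t-u_t}$. Since $\ip{\nu_t,z_t}\ge0$,
\begin{equation}\label{eq:lift}
r_t=\tfrac2n\ip{\zeta_t,z_t}\le\tfrac4n\ip{\chi_t,z_t}.
\end{equation}

\textbf{Convex and strongly convex losses.}
By \eqref{eq:frame}, $\|w_t-u_t\|^2\ge\|z_t\|^2/(4n)$. Using \eqref{eq:lift} and $\eta\le\alpha/16$,
\[
\ell_t(w_t)-\ell_t(u_t)\le r_t-\frac\alpha2\|w_t-u_t\|^2\le\frac4n\sum_{i=1}^n\Big(\chi_{t,i}z_{t,i}-\frac\eta2z_{t,i}^2\Big).
\]
The $i$th summand is $s_ta_t-\frac\eta2a_t^2$ for filter $i$, evaluated at the $i$th row of $ZU$. These filters have $c_t=1$, so Lemma~\ref{lem:filter} holds with $\iota=1$.

\textbf{Exp-concave losses.}
By~\cite[Lemma 3]{hak}, $\ell_t(w_t)-\ell_t(u_t)\le r_t-\frac\beta2r_t^2$ whenever $\beta\le\frac12\min\{\alpha,1/(4\diam\cW)\}$. Our assumption allows $\beta=\alpha/4$. Let $a=a_t(ZU)=\frac1n\ip{\chi_t,z_t}$. By \eqref{eq:lift} and \eqref{eq:frame},
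\[
r_t\le4a\le8\diam\cW\le1/\beta .
\]
The function $r-\frac\beta2r^2$ increases for $r\le1/\beta$, so $\ell_t(w_t)-\ell_t(u_t)\le4(a-\frac\alpha2a^2)$.

\textbf{Conclusion.}
In all cases $\Lambda=C_0\lambda$. With the kernel $C_0K$ we have $L_\Lambda(C_0K)=C_0L_\lambda(K)$ and $Q=(I+K/\lambda)^{-1}$. Writing $v^i$ for the rows of $ZU$, Lemma~\ref{lem:filter} yields
\[
R_T(U)\le2C_0L_\lambda(K)+\frac2{\tau n}\sum_{i=1}^nN(v^i)^2+4\tau\iota^2\omega^2 .
\]
Without conditioning, $\E N(v^i)^2=\|U\|_N^2$. Conditioning on \eqref{eq:frame} at most doubles this expectation. The last two terms thus have expectation at most $4R^2/\tau+4\tau\iota^2\omega^2=8\iota R\omega$.\qed

\subsection{Details for Example~\ref{ex:spline}}\label{app:spline}

Let $(\Delta v)_t=v_t-v_{t-1}$ with $v_0=0$. Then $N(v)=\|\Delta v\|_1$, $N_*(\theta)=\|\Delta^{-\top}\theta\|_\infty$, and $K/\lambda=\epsilon^2\Delta^{-1}\Delta^{-\top}$. With $H=\Delta\Delta^\top+\epsilon^2I$ we have $I+K/\lambda=\Delta^{-1}H\Delta^{-\top}$. For $x\in\R^T$, setting $x_{T+1}=0$,
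\[
x_t^2=\sum_{t'\ge t}(x_{t'}-x_{t'+1})(x_{t'}+x_{t'+1})\le2\|\Delta^\top x\|\,\|x\|\le x^\top Hx/\epsilon .
\]
Hence $(H^{-1})_{tt}\le1/\epsilon$. The Gaussian vector $\Delta^{-\top}(I+K/\lambda)^{-1/2}\gamma$ has covariance $H^{-1}$, so $\omega\le C\sqrt{\ln(3T)/\epsilon}$. Moreover $\frac{d}{d\epsilon}\ln\det H=2\epsilon\tr H^{-1}\le2T$ and $\det\Delta=1$, so $L_\lambda(K)\le2\lambda\epsilon T$. Finally, $\|U\|_N\le\|u_1\|+P_T$ by Minkowski's inequality.

\section{Proofs for Section~\ref{sec:design} (Designing the Kernel)}\label{app:design}

\subsection{Proof of Theorem~\ref{thm:design}}

The identity and the last inequality follow from \eqref{eq:square}. Let $H=(I+K/\lambda)^{-1/2}=(I+A/\lambda)^{-1}$. We claim that
\begin{equation}\label{eq:lewis}
\tr(HB)\le\tr(HA)\qquad\text{for every }B\in\R^{T\times T}\text{ with }\|B\|_N\le r ,
\end{equation}
whether or not $B$ is symmetric. For $\lambda=\infty$ this holds because $\tr B\le\tr|B|\le\tr A$. For $\lambda<\infty$ and $x\in[0,1]$, let $X=(1-x)A+xB$. Then $|X|$ is feasible in \eqref{eq:psi} with radius $r$. Weyl's inequality between eigenvalues and singular values gives
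\[
|\det(I+X/\lambda)|\le\det(I+|X|/\lambda)\le\det(I+A/\lambda).
\]
Equality holds at $x=0$, so the derivative of $\ln\det(I+X/\lambda)$ at $x=0$ is nonpositive. This derivative is $\tr(H(B-A))/\lambda$, which proves \eqref{eq:lewis}.

By duality, there is a function $f$ with $\E N(f(\gamma))^2=1$ and $\E\ip{H\gamma,f(\gamma)}=\|H\|_{N_*}$. Let $B=\E[\gamma f(\gamma)^\top]$. Then $\|H\|_{N_*}=\tr(HB)$, and $\|B\|_N\le\kappa$ by \eqref{eq:kconv}. Applying \eqref{eq:lewis} to $rB/\kappa$ gives $\|H\|_{N_*}\le\frac\kappa r\tr(HA)$.\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Each $\Psi_\lambda^j$ increases continuously from $0$ to $\infty$. For $i\ge1$, choose $R_{ij}$ with $\Psi_\lambda^j(\iota\kappa_jR_{ij})=2^i/\alpha$, and run the algorithm of Theorem~\ref{thm:main}(i) for $(N_j,R_{ij})$. Combine all these algorithms by exponentially weighted averaging, with learning rate $\alpha$ and prior weights $2^{-i}/(j(j+1))$.

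In both cases the domain is bounded and the losses are $\alpha$-exp-concave. The combination therefore exceeds the loss of algorithm $(i,j)$ by at most $(i\ln2+\ln(j(j+1)))/\alpha$. For the least $i$ with $R_{ij}\ge\|U\|_{N_j}$, we have $2^i/\alpha\le2\Psi_\lambda^j(\iota\kappa_j\|U\|_{N_j})+2/\alpha$. Since $i\le2^i$, the claim follows.\qed

\section{Proofs for Section~\ref{sec:variation} (General Notions of Variation)}\label{app:variation}

\subsection{Proof of Corollary~\ref{cor:variation}}

Let
\[
N(v)=\max\Big\{\|v\|_\infty,\ \frac{\sqrt{\pi/2}}P\sum_e|\ip{\delta_e,v}|\Big\},\qquad
[U]=\max\Big\{\max_t\|u_t\|,\ \frac1P\sum_e\|U\delta_e\|\Big\}.
\]
The identity $\E|\ip{\gamma,x}|=\sqrt{2/\pi}\,\|x\|$, Minkowski's inequality and the Gaussian maximal inequality give
\[
[U]\le\|U\|_N\le b\,[U],\qquad b=C\sqrt{\ln(3T)},
\]
in every dimension. Hence $\Psi_\lambda(1)\le W\le\Psi_\lambda(b)\le b\Psi_\lambda(1)$, and $\mathcal V$ lies between the balls of radii $1$ and $b$. Theorem~\ref{thm:main}(ii) with $R=1$ gives $\MM(\mathcal V)\ge W/(156b)$. Part (i) with $R=b$ gives $\MM(\mathcal V)\le C\iota\kappa bW$, and Fact~\ref{fact:pisier} concludes.\qed

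\subsection{Proof of Corollary~\ref{cor:water}}

The objective and the feasible set defining $W$ are invariant under conjugation by the cyclic shift. By concavity, averaging a maximizer over all shifts gives a circulant maximizer $A$. If its eigenvalues are $a_j$, Parseval's identity gives
\[
\|Ae_t\|^2=\frac1T\sum_ja_j^2,\qquad\|A\delta_e\|^2=\frac1T\sum_j|\hat\delta_j|^2a_j^2
\]
for all $t$ and $e$. This is the stated program with the extra constraint $a_j=a_{-j}$. By concavity again, that constraint does not change the value.

For the subclass, the upper bound is inherited from $\mathcal V$. For the lower bound let $N(v)=\max\{\|v\|_\infty,\frac TP\max_e|\ip{\delta_e,v}|\}$. The ball $\{\|U\|_N\le1\}$ lies in the subclass. The circulant maximizer has $\|A\delta_e\|\le P/T$ for all $e$, so $\|A\|_N\le C\sqrt{\ln(3T)}$. Now apply Theorem~\ref{thm:main}(ii).\qed

\subsection{Details for Example~\ref{ex:order}}

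Index the frequencies by $-T/2<j\le T/2$, so that $|\hat\delta_j|\asymp(|j|/T)^s$. Constants here may depend on $s$. Let
\[
f(J)=\min\{\lambda J,\sqrt{TJ}\},\qquad g(J)=P(T/J)^{s-1/2},
\]
and take an integer $1\le J\le T$. By the first constraint, the frequencies $|j|<J$ contribute $\cO(f(J)\ln(3T))$ to $W$. By the second constraint and Cauchy--Schwarz, the others contribute at most
\[
\frac P{\sqrt T}\Big(\sum_{|j|\ge J}|\hat\delta_j|^{-2}\Big)^{1/2}=\cO(g(J)).
\]
Conversely, taking $a_j$ to be a small multiple of $\min\{f(J),g(J)\}/J$ for $|j|<J$, and zero otherwise, is feasible. This gives $W=\Omega(\min\{f(J),g(J)\})$. Taking only $a_0=\sqrt T$ gives $W=\Omega(f(1))$.

Since $P\le T$ and $\lambda\ge1$, the functions $f$ and $g$ cross at some real $J^*\le T$. So $W\asymp f(1)+f(J^*)$ up to a logarithm. Solving $\lambda J=g(J)$ and $\sqrt{TJ}=g(J)$ gives the stated expression.

\end{document}
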